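# Where the Direction toward Flat Minima Leads: The Flattest Minima of Wide Smooth Neural Networks Are Sums of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract**—Training methods built on the flatness hypothesis push a neural network (NN) toward minima with small Hessian eigenvalues. For the common smooth activations, it has not been known how flat a minimum can be or which function the flattest minima compute. Omae et al. recently derived the steepest descent direction of the Wolkowicz-Styan (WS) upper bound for a three-layer NN with cross-entropy (CE) loss. This study determines the target of that direction, for arbitrary inputs with soft labels. With sigmoid, softplus or SiLU activation, the least WS bound over global minima of width $N$ is $\kappa+(1+o(1))B^2/N$. Here $\kappa$ is the curvature along the output bias, and $B$ is the value of a convex program defined by the moment generating function of the data. For GELU, the second term gains a factor $2\log N$. For all four activations the flattest networks approach the same sums of exponentials, and the largest eigenvalue obeys the same law as the WS bound. For sigmoid and softplus we prove three further results. Steepest descent can be trapped at order $N$ times the least excess sharpness. For fixed data, the relative height of every barrier on the way to a flattest minimum vanishes with the width. With four or more layers, $B$ is replaced by a constant that does not depend on the inputs.

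## I. Introduction

The flatness hypothesis holds that minima of low curvature generalize well [1]. It motivates Sharpness-Aware Minimization (SAM) [2] and regularization of the Hessian trace [3]. Omae et al. proposed an analytical approach to it. They expressed the WS upper bound [4] of a three-layer NN in closed form [5], differentiated it, and used the gradient for Hessian Spectral Range (HSR) regularization [6]. Their aim was to explain how the training data and the parameters produce flat minima. In their experiments the WS bound was tight, and HSR regularization reached minima as flat as those of SAM and flatter than those of trace regularization.

A gradient is local information, so it leaves the underlying questions open. How flat can a minimum be on given data? What do the flattest minima compute? Does descent reach them? What changes with more layers?

This study answers these questions for wide networks. A network near the least sharpness moves the neurons that carry its output far into the negative tail of the activation. There each neuron acts as an exponential function of the input, and the rest of the activation becomes irrelevant. Minimizing sharpness then reduces to a convex problem over exponentials.

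## II. Related Works

### A. Flat Minima

Rescaling can make a minimum of a ReLU network arbitrarily sharp without changing its function [7]. The least attainable sharpness is therefore a natural object of study. Different algorithms target different notions of it: full-batch SAM reduces the largest eigenvalue, and its one-sample version reduces the trace [8]. Flattest ReLU minima can memorize the data [9]. With hard labels, overconfident predictions make the CE loss arbitrarily flat [10]. Galli et al. [11] noted that the output bias puts a floor under the sharpness.

### B. Analytical Descriptions of the Flattest Minima

The least sharpness is known for linear networks [12], [13]. Flattest solutions have also been analyzed for low-rank recovery [14] and homogeneous two-layer networks [9], [15]. For ReLU networks, the largest eigenvalue controls a data-weighted variation norm [16]–[18]. These works rely on homogeneity, which sigmoid, softplus, SiLU and GELU lack.

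The closest result for smooth activations is that of Gatmiry et al. [19]. They proved that trace minimization converges to networks with collapsed features. They assume fixed output weights, high-dimensional inputs and a special class of activations.

### C. Originality of This Study

We allow arbitrary inputs, train every parameter, and obtain the exact leading constant together with the limiting functions. To our knowledge, no such result was available for any of the four activations.

Several tools are borrowed. Testing the Hessian against the mean gradient comes from [16]. Convex programs over neurons and their sparse solutions are classical; see [20]. Our tail condition is a form of the Gumbel condition of extreme value theory [21]. Neuron splitting goes back to [22], and approximate connectivity of loss level sets to [23]. The vertex argument in Theorem 4 follows the proof of the Steinitz lemma in [24].

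## III. Overview of the Previous Model

### A. Model Assumptions and Loss Function

As in [5], [6], the logit of an input $x\in\mathbb R^M$ is

$$z(x)=c+\sum_{n=1}^N v_nf(y_n(x)),\qquad y_n(x)=w_n^\top x+b_n .$$

The parameter vector $\theta$ has $D=MN+2N+1$ entries. Let $s$ be the sigmoid and $\Phi$ the standard normal distribution function. We consider two *positive* activations, $s(y)$ and softplus $\log(1+e^y)$, and two *gated* activations, SiLU $y\,s(y)$ and GELU $y\,\Phi(y)$.

The training inputs $x_1,\dots,x_I$ are distinct, $P$ is their convex hull, and $h_i=(1,x_i^\top)^\top$. With $p_i=s(z(x_i))$, the loss is

$$L(\theta)=-\sum_{i=1}^I m_i\big(q_i\log p_i+(1-q_i)\log(1-p_i)\big),\qquad m_i>0,\quad 0<q_i<1 .$$

This covers label smoothing, and hard labels when each input occurs with both labels. Some such assumption is needed, because a wide network has no global minimum if a label $q_i$ equals $0$ or $1$.

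Put $\zeta_i=\log(q_i/(1-q_i))$. We assume that $\zeta$ is not constant and that $N>2I$. The logits $\zeta$ can then be fitted exactly (Lemma 4), so the global minima form the set

$$\mathcal M_N=\{\theta: z(x_i)=\zeta_i\text{ for all }i\}.$$

On $\mathcal M_N$ the Hessian is

$$H=\sum_i\alpha_i\nabla_\theta z(x_i)\nabla_\theta z(x_i)^\top,\qquad \alpha_i=m_iq_i(1-q_i). \tag{1}$$

Except in Theorem 3, only the form (1) is used. Those results therefore also apply to the squared loss.

### B. Wolkowicz-Styan Upper Bound

Let $\mu=\operatorname{tr}(H)/D$ and $\sigma^2=\operatorname{tr}(H^2)/D-\mu^2$. For every symmetric $H$, the largest eigenvalue satisfies [4]

$$\lambda_1\le\lambda_{\sup}=\mu+\sqrt{D-1}\,\sigma .$$

We study the sharpness measures $\Lambda\in\{\lambda_1,\lambda_{\sup},\operatorname{tr}H\}$. On $\mathcal M_N$ each is at least $\kappa=\sum_i\alpha_i=\partial^2L/\partial c^2$. The *excess sharpness* and its least value are

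$$E(\theta)=\Lambda(\theta)-\kappa,\qquad E^*(N)=\inf_{\theta\in\mathcal M_N}E(\theta).$$

Unless stated otherwise, limits are taken as $N\to\infty$ with the data fixed.

## IV. The Flattest Minima

### A. Main Theorem

Inside a norm, a function $g$ stands for its vector of values $g_i=g(x_i)$. We write $|\cdot|$ for the Euclidean norm and $|g|_\infty=\max_i|g_i|$. Define

$$\|g\|_{\rm sp}=\frac1{\sqrt\kappa}\Big|\sum_i\alpha_ig_ih_i\Big|,\qquad 
\|g\|_{\rm tr}=\Big(\sum_i\alpha_ig_i^2|h_i|^2\Big)^{1/2}.$$

The symbol $\|g\|$ means $\|g\|_{\rm sp}$ for $\lambda_1$ and $\lambda_{\sup}$, and $\|g\|_{\rm tr}$ for the trace. An *exponential* is a function $g(x)=ae^{w^\top x}$. In terms of the moment generating function $G(w)=\sum_i\alpha_ie^{w^\top x_i}$,

$$\|ae^{w^\top x}\|_{\rm sp}=|a|\sqrt{\big(G(w)^2+|\nabla G(w)|^2\big)/\kappa}.$$

The data enter through the least cost of an interpolating finite sum of exponentials:

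$$B=B(\zeta)=\inf\Big\{\sum_k\|g_k\| : g_k\text{ exponentials},\ c\in\mathbb R,\ c+\sum_kg_k(x_i)=\zeta_i\ \ \forall i\Big\}. \tag{2}$$

This is a convex program over signed measures on $w$, and $0<B<\infty$. We also use the constants

$$R=\max_i|h_i|,\quad c_0=\frac{\min_i\alpha_i}{\sqrt\kappa},\quad C_0=R\sqrt\kappa,\quad \Gamma=\frac{C_0}{c_0},\quad K=\max_{|u|_\infty\le1}B(u).$$

**Theorem 1.** *Let $\ell_N=1$ for sigmoid, softplus and SiLU, and let $\ell_N=2\log N$ for GELU. For each of the three sharpness measures,*

$$E^*(N)=(1+o(1))\,\frac{\ell_NB^2}{N}. \tag{3}$$

*For the positive activations and every $N>2I$,*

$$\Big(1-\frac{6(C_0+K)B}{c_0^2\sqrt N}\Big)\frac{B^2}{N}\ \le\ E^*(N)\ \le\ \frac{B^2}{N-2I}+\frac{\Gamma^4B^4}{2\kappa(N-2I)^2}. \tag{4}$$

*Proof.* See Appendix B-A. ∎

### B. Functions Computed by the Flattest Minima

Call a sequence $\theta_N\in\mathcal M_N$ *asymptotically flattest* if $E(\theta_N)/E^*(N)\to1$. A *flat limit* is a pointwise limit on $P$ of the logit functions of such a sequence, along a subsequence of widths.

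**Theorem 2.** *The flat limits are exactly the pointwise limits on $P$ of minimizing sequences of (2). In particular, they are the same for all four activations, and the same for $\lambda_1$ and $\lambda_{\sup}$.*

*Proof.* See Appendix B-A. ∎

### C. Reaching the Flattest Minima by Descent

HSR regularization performs gradient descent on $L+\gamma\lambda_{\sup}$. The next theorem shows that no width guarantees its success.

**Theorem 3.** *Let $f$ be positive and $\Lambda\in\{\lambda_1,\lambda_{\sup}\}$. There is an absolute constant $c_1>0$ such that, for every $N\ge16$, some labels on the inputs $0,1,2,3$ have the following property. For every sufficiently small $\gamma>0$, there is an open set $U\subset\mathbb R^D$ meeting $\mathcal M_N$ such that*

$$\Lambda-\kappa\ \ge\ c_1N\,E^*(N)$$

*along every continuous path that starts in $U$ and on which $L+\gamma\Lambda$ does not increase.*

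*Proof.* See Appendix B-B. ∎

This includes the gradient flow of the HSR objective. For fixed data, however, every trap is shallow at large width.

**Theorem 4.** *Let $f$ be positive and let $\Lambda$ be any of the three measures. There is a constant $C$, depending only on the data, such that the following holds for all large $N$. Every $\theta\in\mathcal M_N$ is joined by a continuous path in $\mathcal M_N$ to a point with $E\le(1+CN^{-1/4})E^*(N)$, and along this path*

$$E\le(1+CN^{-1/4})\,E(\theta).$$

*Proof.* See Appendix B-C. ∎

### D. Four or More Layers

Consider a fully connected NN with biases and a fixed number of hidden layers, each of width $N$. Define $E^*(N)$ as before, using the Hessian with respect to all parameters.

**Theorem 5.** *Let $f$ be positive and $\Lambda\in\{\lambda_1,\lambda_{\sup}\}$. With at least two hidden layers,*

$$E^*(N)=(1+o(1))\frac{B_0^2}{N},\qquad B_0=\frac1{\sqrt\kappa}\min_c\sum_i\alpha_i|\zeta_i-c| .$$

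*Proof.* See Appendix B-D. ∎

## V. Discussion

### A. Shape of the Flattest Predictors

For $x\in P$, let $d(x)$ be the least total weight $\sum\alpha_i$ of the inputs in a closed half-space containing $x$. It measures how deep $x$ lies in the data.

**Proposition 1.** *Flat limits exist. In the interior of $P$, each has the form*

$$z(x)=c+\int e^{w^\top x}\,d\nu(w),\qquad \int\|e^{w^\top x}\|\,d|\nu|(w)\le B,$$

*for a signed measure $\nu$. It extends holomorphically to the points $x+\mathrm i\xi$, $\xi\in\mathbb R^M$, with*

$$|z(x+\mathrm i\xi)-c|\le\sqrt\kappa\,B/d(x).$$

*For some flat limit, $\nu$ has at most $I-1$ atoms.*

*Proof.* See Appendix B-E. ∎

By Cauchy's estimates, flatness controls derivatives of every order, and it does so most strongly deep inside the data. This is consistent with the simpler decision boundaries reported in [6].

### B. Comparison of the Sharpness Measures

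**Proposition 2.**

1. *A sequence that is asymptotically flattest for $\lambda_{\sup}$ is also asymptotically flattest for $\lambda_1$.*
2. *For positive $f$, every global minimum satisfies $\lambda_{\sup}-\lambda_1\le\Gamma^4(\lambda_1-\kappa)^2/(2\kappa)$.*
3. *Take the inputs $(r,1),(r,-1),(-r,0)$ with $r>0$, $\zeta=(1,-1,0)$ and $m_i=1$. Along every sequence that is asymptotically flattest for the trace, $\lambda_1-\kappa$ is at least $(r^2+2)/5-o(1)$ times its least value.*

*Proof.* See Appendix B-E. ∎

Thus replacing $\lambda_1$ by the WS bound loses nothing at the optimum, whereas replacing it by the trace can lose an arbitrarily large factor in the excess. These statements are wide-network counterparts of the experimental findings of [6].

### C. Influence of the Training Data

This subsection concerns $\lambda_1$ and $\lambda_{\sup}$. The cost of an exponential equals its mass $\kappa^{-1/2}\sum_i\alpha_i|g_i|$ times $\sqrt{1+|\bar x|^2}$, where $\bar x$ is the mean input under the weights $\alpha_i|g_i|$. A factor of this kind also appears for ReLU [17], [18]. It follows that $B\ge B_0$.

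Suppose that every input is a vertex of $P$, as for data on a sphere. The indicator of each input is then a limit of exponentials, so

$$B_0\le B\le RB_0,\qquad K\le R\sqrt\kappa .$$

In this case (4) is accurate once $N$ exceeds a polynomial in $\Gamma$ and $|\zeta|_\infty$. The positions of the inputs change the leading term by at most a factor $R^2$.

With a second hidden layer even this dependence disappears. When all $m_i$ are equal, Theorem 5 gives the same leading term for the true labels and for every permutation of them. To this order, the least sharpness of a wide deep network cannot distinguish structure from noise.

## VI. Limitations and Future Work

This study is theoretical. It concerns global minima of wide networks, so it does not describe the three-neuron experiments of [6]. Tanh is not covered, since it has no vanishing tail. Theorems 3–5 are proved only for sigmoid and softplus. The labels in Theorem 3 depend on $N$ and lie close to $1/2$. Theorem 4 gives a path and makes no claim about the time a noisy algorithm needs to find it.

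It remains open whether HSR regularization attains the order $1/N$ from a standard random initialization. The test error of the solutions of (2) is also unknown.

## Appendix A. Preliminaries

### A. Seminorms

Let $[g]$ be defined like $\|g\|$ with $h_i$ replaced by $1$. Call a vector *one-signed* if no two of its entries have opposite signs. For both versions of the seminorms,

$$[g]\le\|g\|\le C_0|g|_\infty\ \text{ for all }g,\qquad [g]\ge c_0|g|_\infty\ \text{ for one-signed }g. \tag{5}$$

Also, $\|g\|_{\rm sp}\le\|g\|_{\rm tr}$ by the Cauchy–Schwarz inequality.

Choose $w$ so that the numbers $w^\top x_i$ are distinct. By the Vandermonde determinant, the exponentials $e^{kw^\top x}$, $1\le k\le I$, form a basis of $\mathbb R^I$. We call them the *basis exponentials*. Hence $B(\cdot)$ is a finite, and therefore continuous, seminorm. By (5), it vanishes only on constants.

With the exponents fixed, (2) is a weighted $\ell^1$ problem in $\mathbb R^I$ modulo constants. Passing to a basic solution shows that $I-1$ terms suffice.

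### B. Hessian at a Global Minimum

Define $Q=Q_v+Q_w$, where

$$Q_v=\sum_n[f(y_n)]^2,\qquad Q_w=\sum_nv_n^2\|f'(y_n)\|^2 .$$

We write $Q_{\rm sp}$ or $Q_{\rm tr}$ when the version matters.

**Lemma 1.** *On $\mathcal M_N$ we have $\operatorname{tr}H-\kappa=Q_{\rm tr}$ and*

$$Q_{\rm sp}\le\lambda_1-\kappa\le\lambda_{\sup}-\kappa\le Q_{\rm sp}+\frac{Q_{\rm tr}^2}{2\kappa}, \tag{6}$$

$$0\le\|H\|_F-\lambda_{\sup}\le3\sqrt I\,Q_{\rm tr}/D. \tag{7}$$

*If all vectors $f(y_n)$ and $f'(y_n)$ are one-signed, then $Q_{\rm tr}\le\Gamma^2Q_{\rm sp}$.*

*Proof.* Let $J_i$ be the gradient of $z(x_i)$ in all parameters except $c$. By (1), $H$ has the same nonzero eigenvalues as the $I\times I$ matrix $A_0+X$, where

$$(A_0)_{ij}=\sqrt{\alpha_i\alpha_j},\qquad X_{ij}=\sqrt{\alpha_i\alpha_j}\,J_i^\top J_j .$$

Direct computation gives

$$Q_{\rm tr}=\operatorname{tr}X,\qquad Q_{\rm sp}=\kappa^{-1}\Big|\sum_i\alpha_iJ_i\Big|^2. \tag{8}$$

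The Rayleigh quotient of $A_0+X$ at $(\sqrt{\alpha_i})_i$ is $\kappa+Q_{\rm sp}$. By the Cauchy–Schwarz inequality,

$$\lambda_{\sup}^2\le\|H\|_F^2=\kappa^2+2\kappa Q_{\rm sp}+\|X\|_F^2 .$$

Since $\|X\|_F\le\operatorname{tr}X$, this proves (6).

Put $F=\|H\|_F$ and $T=\operatorname{tr}H$, so that $\kappa\le F\le T\le\sqrt I\,F$. Then

$$\lambda_{\sup}=T/D+\sqrt{(1-1/D)(F^2-T^2/D)} .$$

As a function of $T$, this equals $F$ at $T=F$. Since $D\ge2I$, its derivative on $[F,\sqrt IF]$ is at most $3\sqrt I/D$ in absolute value. As $T-F\le Q_{\rm tr}$, we obtain (7). The last claim follows from (5). ∎

With (8) as the definition of $Q$, inequality (6) also holds for deeper networks.

### C. Activation Functions

The *offset* of a neuron with preactivation $y$ is $t=-\max_iy(x_i)=-\max_Py$. Let $\rho(t)=t$ for GELU and $\rho(t)=1$ otherwise. To a neuron with output weight $v$ and offset $t$ we attach the exponential

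$$g(x)=vf(-t)\,e^{\rho(t)(y(x)+t)},\qquad |g|_\infty=|vf(-t)| .$$

**Lemma 2.** *There is a nonincreasing function $\eta(t)\to0$ such that every neuron of large offset $t$ satisfies, on $P$,*

$$|vf(y)-g|\le\eta(t)|g|_\infty,\qquad |vf'(y)/\rho(t)-g|\le\eta(t)|g|_\infty. \tag{9}$$

*Its vectors $f(y)$ and $f'(y)$ are one-signed, and*

$$\big|\,|v|\,\|f'(y)\|/\rho(t)-\|g\|\,\big|\le\Gamma\eta(t)\|g\|. \tag{10}$$

*For positive $f$, these statements hold with $\eta(t)=3f(-t)$ whenever $f(-t)\le1/4$.*

*Proof.* Write $y=-t-u$ with $u\ge0$. We must compare the ratios $f(y)/f(-t)$ and $f'(y)/(\rho f(-t))$ with $e^{-\rho u}$.

For positive $f$, we have $e^{-y}f(y)\in[1-e^y,1]$ and $e^{-y}f'(y)\in[1-2e^y,1]$. If $f(-t)\le1/4$, then $e^{-t}\le\frac43f(-t)\le\frac13$. Both ratios therefore differ from $e^{-u}$ by at most $2e^{-t}\le3f(-t)$.

For SiLU, $f(y)$ and $f'(y)$ are both asymptotic to $ye^y$ as $y\to-\infty$. Both ratios are $(1+o(1))(1+u/t)e^{-u}$.

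For GELU, $f(y)\sim-\Phi'(y)$ and $f'(y)\sim y\Phi'(y)$. The ratios are $(1+o(1))e^{-tu-u^2/2}$ and $(1+o(1))(1+u/t)e^{-tu-u^2/2}$.

In both gated cases the difference from $e^{-\rho u}$ tends to zero uniformly in $u\ge0$. The asymptotic forms also give the signs. Finally, (10) follows from (9) and (5). ∎

Gated activations also vanish at the origin. The next lemma will show that this does not help.

**Lemma 3.** *Let $f$ be gated.*

1. *For every $T$ there is $c_T>0$ such that $[f(y)]_{\rm sp}+\|f'(y)\|_{\rm sp}\ge c_T$ for all affine $y$ of offset at most $T$.*
2. *For every $x\in P$ and $A>0$ there are $C$ and $\beta\in(0,1]$ such that $|f(y(x))|\le C|f(y)|_\infty^{\beta}$ for all affine $y$ with $|f(y)|_\infty\le A$.*

*Proof.* 1) Suppose that both terms tend to zero along a sequence. Since $f$ is bounded below and $f(+\infty)=+\infty$, the values $y(x_i)$ are bounded above. Along a subsequence they converge to limits $y_i^*\in[-\infty,\infty)$. The set $\mathcal F$ of indices with a finite limit is nonempty.

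Restrictions of affine functions to $\mathcal F$ form a closed subspace, so $y_i^*=\xi^\top h_i$ on $\mathcal F$ for some $\xi$. Both $f$ and $f'$ vanish at $-\infty$, and hence

$$\sum_{i\in\mathcal F}\alpha_if(y_i^*)=0,\qquad\sum_{i\in\mathcal F}\alpha_if'(y_i^*)h_i=0 .$$

Take the inner product of the second equation with $\xi$ and subtract the first. The function $yf'(y)-f(y)$ equals $y^2s'(y)$ or $y^2\Phi'(y)$, so $y_i^*=0$ on $\mathcal F$. Since $f'(0)=1/2$, this contradicts the first coordinate of the second equation.

2) The hypothesis gives $y\le Y$ on $P$ for some $Y=Y(A)$. Let $k=1$ for SiLU and $k=2$ for GELU. On $(-\infty,Y]$,

$$C^{-1}\min(|y|,e^{-|y|^k})\le|f(y)|\le C\min(|y|,e^{-|y|^k/2}).$$

It suffices to treat small $\epsilon=|f(y)|_\infty$. Each $y(x_i)$ then satisfies $|y(x_i)|\le C\epsilon$ or $y(x_i)\le-u$, where $u=(\log(1/(C\epsilon)))^{1/k}$.

Write $x$ as a convex combination of some inputs, with smallest coefficient $p>0$. If all these inputs are of the first kind, then $|y(x)|\le C\epsilon$. Otherwise $y(x)\le-pu/2$. The claim follows with $\beta=(p/2)^k/2$. ∎

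## Appendix B. Proofs

### A. Proof for Theorems 1 and 2

#### 1) From Exponential Sums to Networks

**Lemma 4.** *Let $Z$ be an interpolating sum in (2) with $J$ terms and cost $S$. For large $t$ and every $N>I+J$, there is $\theta\in\mathcal M_N$ whose neurons all have offset $t$ and for which*

$$Q\le4C_0^2Nf(-t)^2+\frac{\rho(t)^2(S+o(1))^2}{N-I-J},\qquad\sup_P|z-Z|=o(1).$$

*Here $o(1)\to0$ as $t\to\infty$, uniformly in $N$.*

*Proof.* Append the basis exponentials to $Z$ with coefficient zero. Write the $I+J$ terms as $a_ke^{-u_k}$, where $u_k$ is affine with $\min_Pu_k=0$. Put $y_k=-t-u_k/\rho(t)$.

By Lemma 2, $f(y_k)/f(-t)\to e^{-u_k}$ uniformly on $P$. The appended features remain a basis for large $t$. Hence there are coefficients $a_k(t)\to a_k$ such that the output weights $\bar v_k=a_k(t)/f(-t)$ fit $\zeta$ exactly. By (10), the numbers $d_k=|\bar v_k|\,\|f'(y_k)\|$ have sum $d=\rho(t)(S+o(1))$.

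Replace neuron $k$ by $N_k=\lceil(N-I-J)d_k/d\rceil$ copies with output weight $\bar v_k/N_k$, omitting it if $\bar v_k=0$. This uses at most $N$ neurons. Give the others $v=0$ and $y\equiv-t$. Then

$$Q_w=\sum_kd_k^2/N_k\le d^2/(N-I-J),$$

and (5) and (9) give the bound on $Q_v$. ∎

#### 2) From Networks to Exponential Sums

**Lemma 5.** *For positive $f$ and every $\theta\in\mathcal M_N$,*

$$Q_w\ge\Big(1-\frac{6(C_0+K)\sqrt Q}{c_0^2}\Big)\frac{B^2}{N}.$$

*Proof.* Put $\eta=3\sqrt Q/c_0$. We may assume that the right side is positive, which implies $\Gamma\eta<1/2$ and $K\eta/c_0<1/2$. By (5), every offset satisfies $f(-t_n)\le\sqrt Q/c_0<1/4$. Thus Lemma 2 applies to all neurons with this $\eta$.

Let $g_n$ be the attached exponentials. By (9) and (5),

$$B\le\sum_n\|g_n\|+K\eta\sum_n|g_n|_\infty\le(1+K\eta/c_0)\sum_n\|g_n\| .$$

By (10) and the Cauchy–Schwarz inequality, $Q_w\ge(1-\Gamma\eta)^2(\sum_n\|g_n\|)^2/N$. Combine these using $(1-a)^2/(1+b)^2\ge1-2a-2b$ for $a,b\in[0,1]$. ∎

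**Lemma 6.** *Let $f$ be any of the four activations, and let $\theta_N\in\mathcal M_N$ satisfy $\lambda_1-\kappa=O(\ell_N/N)$. Then there are interpolating exponential sums $Z_N$ with $z_N-Z_N\to0$ pointwise on $P$. For each version of the seminorm, their cost is at most*

$$(1+o(1))\sqrt{NQ/\ell_N}+o(1).$$

*Proof.* By (6), $Q_{\rm sp}=O(\ell_N/N)$. Since $\operatorname{tr}H\le I\lambda_1$, we also have $\sum_n|f(y_n)|_\infty^2=O(1)$. We first discard a set of neurons whose total output tends to zero at every $x\in P$.

For positive $f$, all offsets tend to infinity uniformly by (5), and nothing is discarded. For gated $f$, choose $T_N\to\infty$ so slowly that $T_N\le\sqrt{\log N}$ and $c_{T_N}\ge1/\log N$.

*Neurons with $t_n\le T_N$.* Since $[f(y_n)]_{\rm sp}\le\sqrt{Q_{\rm sp}}$, Lemma 3 gives $\|f'(y_n)\|_{\rm sp}\ge1/(2\log N)$ for large $N$. These neurons therefore satisfy $\sum v_n^2\le4Q_{\rm sp}\log^2N$. By Lemma 3 and Hölder's inequality, $\sum_nf(y_n(x))^2=O(N^{1-\beta})$. Their total output at $x$ is thus $O(N^{-\beta/2}\log^{3/2}N)$. Discard them.

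*For GELU, neurons with $t_n>T_N$ and $t_n^2<(2-1/T_N)\log N$.* Each contributes at least a constant times $e^{-t_n^2}$ to $Q_{\rm sp}$, so there are $O(Q_{\rm sp}N^{2-1/T_N})$ of them. By (5), (9), (10) and the Cauchy–Schwarz inequality, their total output on $P$ is

$$O\big(Q_{\rm sp}N^{1-1/(2T_N)}\big)=O\big(e^{-\sqrt{\log N}/2}\log N\big).$$

Discard these as well.

The remaining neurons have $\eta(t_n)=o(1)$ and $\rho(t_n)^2\ge(1-o(1))\ell_N$, uniformly in $n$. By (10) and the Cauchy–Schwarz inequality, their attached exponentials satisfy

$$\sum\|g_n\|\le(1+o(1))\sqrt{NQ/\ell_N}$$

in both versions. The sp version and (5) give $\sum|g_n|_\infty=O(1)$. Hence (9) shows that $z_N-c-\sum g_n\to0$ pointwise on $P$. Adding basis exponentials with coefficients $o(1)$ restores exact interpolation. ∎

#### 3) Completion of the Proof

Apply Lemma 4 with $t=\sqrt{2\log N}$ for GELU and $t=N$ otherwise. In both cases $Nf(-t)^2=o(\ell_N/N)$. By Lemma 1, the resulting networks have

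$$E\le(S^2+o(1))\,\ell_N/N .$$

Letting $S\downarrow B$ gives the upper bound in (3). Lemma 6 then applies to every asymptotically flattest sequence. Since $Q\le E$ and the cost of $Z_N$ is at least $B$, it gives the matching lower bound.

For the upper bound in (4), take $J\le I-1$ in Lemma 4, let $t\to\infty$ with $N$ fixed, apply Lemma 1, and let $S\downarrow B$. For the lower bound, either $Q>B^2/N$, or we may insert $\sqrt Q\le B/\sqrt N$ into Lemma 5. This proves Theorem 1.

For an asymptotically flattest sequence, the sums $Z_N$ of Lemma 6 form a minimizing sequence of (2) with the same pointwise limits. Conversely, let $Z^{(j)}$ be a minimizing sequence that converges pointwise. Apply the construction above to $Z^{(j(N))}$, with $j(N)\to\infty$ sufficiently slowly. The resulting networks are asymptotically flattest and have the same limit. This proves Theorem 2. ∎

### B. Proof for Theorem 3

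Fix $N\ge16$ and take $m_i=1$. In this proof, limits are taken as a scale $\tau$ tends to zero.

#### 1) The Limiting Problem

Use the sp seminorm with $\alpha_i=1/4$, so that $c_0=1/4$. Let $\mathcal C\subset\mathbb R^4$ be the closure of the positive exponentials on the inputs $0,1,2,3$. Its elements are nonnegative and have nonnegative second differences. Put $\zeta^*=(0,1,0,1)$, whose second differences are $-2$ and $2$.

Let $m(k,j)$ be the least value of $\sum\|g_n\|^2$ over $k$ vectors in $\mathcal C$ and $j$ vectors in $-\mathcal C$ whose sum is $\zeta^*$ up to a constant. By (5), the minimum is attained when it is finite. We note four facts.

- $m(k,0)=\infty$, because $\zeta^*$ is not convex.
- $m(k,1)<\infty$ for $k\ge2$, because $\zeta^*+1=(4,2,1,\tfrac12)+(0,0,0,\tfrac32)-(3,0,0,0)$.
- $m(k,1)\ge1/16$. Indeed, the negative vector has a second difference at most $-2$, so one of its entries is at most $-1$.
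- $m(k+1,1)<m(k,1)$ for $k\ge2$. Since $\zeta^*$ is not concave, some positive vector is nonzero, and splitting it into two halves lowers the sum of squares.

Fix $\bar m$ with $m(N-1,1)<\bar m<m(N-2,1)$.

#### 2) The Labels and the Open Set

Take a minimizer for $m(N-1,1)$. Approximate each of its vectors within $\tau$ by a nonzero exponential of the prescribed sign, and multiply by $\tau$. By Lemma 2, we can realize each result, up to $o(\tau)$, by one neuron of very large offset. With a suitable output bias, this gives a network $\theta_\tau$ with

$$v_1,\dots,v_{N-1}>0>v_N \tag{11}$$

and logits $\zeta=\tau(\zeta^*+o(1))$. Define the labels by $q_i=s(\zeta_i)$. Then $\theta_\tau\in\mathcal M_N$, and Lemmas 1 and 2 give $E(\theta_\tau)=(m(N-1,1)+o(1))\tau^2$.

For $0<\gamma\le\tau^6$, let $U$ be the set of parameters that satisfy (11) and

$$L-\min L+\gamma(\Lambda-\kappa)<\gamma\bar m\tau^2 .$$

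It is open, and it contains $\theta_\tau$ for small $\tau$. On its closure $\bar U$ we have $\Lambda-\kappa\le\bar m\tau^2$. Since $\Lambda\ge\partial^2L/\partial c^2>0$, we also have $L-\min L=O(\tau^6)$ there. Hence $z(x_i)-\zeta_i$ and $\delta_i=p_i-q_i$ are $O(\tau^3)$.

#### 3) The Hessian Away from the Minima

At a point of $\bar U$, the Hessian is the matrix (1) with weights $\alpha_i'=p_i(1-p_i)$, plus the residual term $\sum_i\delta_i\nabla^2_\theta z(x_i)$. Define $\kappa'$ and $Q$ with these weights. Then $\kappa'=\kappa+O(\tau^3)$.

Use the test vector $\xi=\sum_i\alpha_i'\nabla_\theta z(x_i)/\kappa'$. Its $c$-coordinate is $1$, and $|\xi|^2=1+Q/\kappa'$. By the Cauchy–Schwarz inequality, the first matrix has Rayleigh quotient at least $\kappa'|\xi|^2=\kappa'+Q$ at $\xi$.

The residual term does not involve $c$ and is block diagonal over the neurons. Since $|f''|\le f'\le f$, (5) bounds its operator norm by $O(\tau^3\sqrt Q)$. Its Rayleigh quotient at $\xi$ is therefore $O(\tau^3Q^{3/2}/(\kappa'+Q))=O(\tau^3Q)$. Thus

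$$\Lambda-\kappa\ge(1-O(\tau^3))\,Q-O(\tau^3)\quad\text{on }\bar U. \tag{12}$$

#### 4) Completion of the Proof

Take any sequence $\tau\to0$, any admissible values of $\gamma$, and any points of the sets $\bar U$. By (12), $Q=O(\tau^2)$, so all offsets tend to infinity. By Lemma 2, the vectors $g_n/\tau$ are bounded. Along a subsequence they converge to a feasible configuration for $m(N-1,1)$, whose cost is at most

$$\liminf(\Lambda-\kappa)/\tau^2\le\bar m .$$

If some $v_n$ vanished along the sequence, this cost would be at least $m(N-2,1)$ or $m(N-1,0)$. Both exceed $\bar m$. Hence, for small $\tau$, no output weight vanishes on $\bar U$. Since $m(N-1,1)\ge1/16$, the same argument gives $\Lambda-\kappa\ge\tau^2/32$ on $\bar U$.

A path on which $L+\gamma\Lambda$ does not increase could leave $U$ only through a point with some $v_n=0$. It therefore stays in $U$. Finally, (4) gives $E^*(N)\le C\tau^2/N$ for small $\tau$, with an absolute constant $C$. ∎

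### C. Proof for Theorem 4

Put $\epsilon=N^{-1/4}$ and fix $\theta\in\mathcal M_N$. All implied constants depend only on the data.

#### 1) The Target Network

The proof of Lemma 4 gives a network with bias $c'$ and at most $2I$ neurons of offset $t$ that fits $\zeta$. Call these neurons the *types*. We may arrange that the numbers $d_k=|\bar v_k|\,\|f'(y_k)\|$ have sum $S\le(1+\epsilon)B$. We also take $t$ so large that $N$ neurons of offset at least $t$ contribute at most $N^{-2}$ to $Q_v$.

#### 2) The Path

Let $X$ be the matrix of Lemma 1 at $\theta$. Call neuron $n$ *light* if $[f(y_n)]_{\rm tr}^2\le\operatorname{tr}X/\sqrt N$. At most $\sqrt N$ neurons are not light.

Let $u_n\in\mathbb R^{I+2}$ list the $I$ outputs $v_nf(y_n(x_i))$, the number $v_n^2\|f'(y_n)\|^2$, and the number $1$. We multiply the original output weights by factors $\chi_n$ and maintain

$$0\le\chi_n\le1+\epsilon,\qquad\sum_n\chi_nu_n=\tau\sum_nu_n. \tag{13}$$

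Initially $\tau=1$ and all $\chi_n=1$. Some neurons with factor zero will be converted into copies of the types. The copies of type $k$ carry total output weight $(1-\tau)\bar v_k$, and the output bias is $\tau c+(1-\tau)c'$. The network therefore stays in $\mathcal M_N$.

We lower $\tau$ to zero in $N$ stages. The stage from $\tau$ to $\tau'=\tau-1/N$ has three steps.

1. Keeping zero factors at zero, move $\chi$ along a segment to a vertex of the polytope (13). At a vertex, at most $I+2$ coordinates lie strictly between their bounds. Since $\sum\chi_n=\tau N$, at least $(1-\tau+\epsilon)N/(1+\epsilon)-I-2$ factors are zero.

2. Convert light neurons with factor zero, one at a time, until type $k$ has $\lceil(1-\tau')Nd_k/((1+\epsilon)S)\rceil$ copies. There are enough of them, because $\epsilon N/(1+\epsilon)\ge\sqrt N+3I+3$ for large $N$. To convert a neuron, lower its bias until its offset is at least $t$, and then move its preactivation linearly to $y_k$. The offset stays at least $t$ on that segment. Afterwards, equalize the output weights within each type along a segment, which does not increase their sum of squares.

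3. Lower $\tau$ to $\tau'$, scaling $\chi$ in proportion.

After the last stage, lower the biases of all unconverted neurons until their offsets are at least $t$.

Since $f$ is positive and increasing, and $\chi_n^2\le(1+\epsilon)\chi_n$, the whole path satisfies

$$Q_v\le Q_v(\theta)+N^{-2},\qquad Q_w\le(1+\epsilon)\big(\tau Q_w(\theta)+(1-\tau)S^2/N\big). \tag{14}$$

At the endpoint, $Q\le(1+\epsilon)S^2/N+N^{-2}$. Lemma 1 and (4) give $E\le(1+O(\epsilon))E^*(N)$ there.

#### 3) Completion of the Proof

*Case $E(\theta)\le N^{-1/2}$.* Lemma 5 gives $S^2/N\le(1+O(\epsilon))Q_w(\theta)$. By (14), $Q\le(1+O(\epsilon))Q(\theta)$ along the path. The claim follows from $Q\le E\le Q+O(Q^2)$.

*Case $E(\theta)>N^{-1/2}$.* By (7) and $Q_{\rm tr}\le\Gamma^2E$, replacing $\lambda_{\sup}$ by $\|H\|_F$ changes every excess by a factor $1+O(1/N)$. We may thus assume that $\Lambda$ is the spectral, Frobenius or trace norm. Each of these is monotone in the positive semidefinite order. Each increases by at most $\operatorname{tr}Y$ when a matrix $Y\succeq0$ is added.

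During the $N$ stages, the current matrix $X'$ satisfies

$$X'\preceq(1+\epsilon)^2X+Y,$$

where $Y$ collects the converted neurons and the one being converted. Moreover, $\operatorname{tr}Y\le\operatorname{tr}X/\sqrt N+O(1/N)$. Since $\operatorname{tr}X\le\Gamma^2E(\theta)$, the excess is at most $(1+O(\epsilon))E(\theta)$.

In the final step, the unconverted neurons have zero output weights. Apart from the converted part, which has trace $O(1/N)$, the matrix $A_0+X'$ is then entrywise nonnegative and entrywise nonincreasing. None of the three norms increases under such a change, so the bound persists. ∎

### D. Proof for Theorem 5

#### 1) Lower Bound

Let $y_n$ now denote the preactivations of the last hidden layer. In (8), keep only the output weights and the biases of that layer. By (6),

$$E\ge\sum_n[f(y_n)]^2+\sum_nv_n^2[f'(y_n)]^2 .$$

We may assume $E\le B_0^2/N$. By (5), all activations of this layer are then $O(N^{-1/2})$. Both positive activations satisfy $f'\ge(1-f)f$, so

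$$\sum_n|v_n|\,[f'(y_n)]\ge\frac{1-o(1)}{\sqrt\kappa}\sum_i\alpha_i\sum_n|v_n|f(y_n(x_i))\ge(1-o(1))B_0 .$$

The Cauchy–Schwarz inequality gives $E\ge(1-o(1))B_0^2/N$.

#### 2) Upper Bound

Since $f$ is strictly increasing, we can fix the layers below the last two hidden layers so that they supply a scalar $\pi(x)$ with distinct values $\pi(x_i)$. With exactly two hidden layers, take $\pi$ linear. Let $\Delta$ be the smallest gap between these values. We fix $N$ and let $t\to\infty$.

For each $i$, place in the penultimate hidden layer two neurons with preactivations

$$-t^2-t\Delta/2\pm t\,(\pi(x)-\pi(x_i)).$$

The other neurons of this layer have preactivation $-t^2$ and zero outgoing weights. All activations of this layer tend to zero on the data. Let $\varphi_i(x)$ be $e^{t^2}$ times the sum of the two activations assigned to $i$. For large $t$,

$$\varphi_i(x_i)\le2e^{-t\Delta/2},\qquad\varphi_i(x_j)\ge\tfrac12e^{t\Delta/2}\quad(j\ne i). \tag{15}$$

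Let the output bias $c$ attain the minimum in $B_0$, and put

$$N_i=1+\Big\lfloor\frac{(N-I)\,\alpha_i|\zeta_i-c|}{\sqrt\kappa\,B_0}\Big\rfloor .$$

These numbers sum to at most $N$. In the last hidden layer, use $N_i$ neurons with preactivation $-t-\varphi_i(x)$ and output weight $a_ie^t/N_i$. The others have preactivation $-t$ and output weight zero.

By (15), the matrices with entries $e^tf(-t-\varphi_i(x_j))$ and $e^tf'(-t-\varphi_i(x_j))$ both tend to the identity. Hence there are coefficients $a_i\to\zeta_i-c$ that fit $\zeta$ exactly.

Now consider the derivatives of $z(x_j)$. Those with respect to the output weights, and to the weights entering the last hidden layer, tend to zero. Indeed, each is a vanishing activation times a bounded factor.

Since $f'\le f\le e^y$, the derivative with respect to a penultimate preactivation assigned to $i$ is at most $|a_i|\varphi_ie^{-\varphi_i}$ in absolute value. By (15), this is $O(e^{-t\Delta/2})$. Derivatives with respect to all earlier parameters carry an additional factor $O(t)$, so they also tend to zero.

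Only $c$ and the biases of the last hidden layer remain. In the limit, $X$ is diagonal with entries $\alpha_i(\zeta_i-c)^2/N_i$. Therefore $Q_{\rm sp}\le B_0^2/(N-I)$ and $Q_{\rm tr}=O(1/N)$ in the limit, and (6) completes the proof. ∎

### E. Proof for Propositions 1 and 2

#### 1) Proposition 1

Put $\psi_w(x)=e^{w^\top x}/\|e^{w^\top x}\|$. A minimizing sequence of (2) has the form $c_j+\int\psi_w\,d\nu_j(w)$. The total variation of $\nu_j$ tends to $B$, and $c_j$ is bounded by (5).

If $P$ contains the ball of radius $r$ about $x$, then (5) gives $\psi_w(x)\le e^{-r|w|}/c_0$. Thus $w\mapsto\psi_w(x)$ is continuous and vanishes at infinity. Weak-* compactness of bounded measures gives a subsequence that converges throughout the interior of $P$ to a function of the stated form.

The same argument applies in the relative interior of each of the finitely many faces of $P$. There we project $w$ onto the directions of the face and normalize each exponential by its maximum on the face. Hence a subsequence converges on all of $P$, and Theorem 2 identifies these limits with the flat limits. Sums with at most $I-1$ terms give a limit measure with at most $I-1$ atoms.

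Finally,

$$\|e^{w^\top x}\|\ge G(w)/\sqrt\kappa\ge d(x)\,e^{w^\top x}/\sqrt\kappa ,$$

where $x$ on the right is any point of $P$. Hence $|\psi_w(x+\mathrm i\xi)|\le\sqrt\kappa/d(x)$. This uniform bound gives both the holomorphic extension and the estimate. ∎

#### 2) Proposition 2

The first claim follows from $\lambda_1\le\lambda_{\sup}$ and Theorem 1. The second follows from Lemma 1.

For the third, let $e_1,e_2,e_3$ be the unit vectors. Put $\alpha=\alpha_1=\alpha_2$, and note that $\alpha_3=1/4$. The inputs are affinely independent, so every nonnegative vector is a limit of exponentials. The decompositions

$$\zeta=e_1-e_2=(e_1+4\alpha e_3)-(e_2+4\alpha e_3)$$

give $B_{\rm tr}\le2\|e_1\|_{\rm tr}$ and $B_{\rm sp}\le2\alpha\sqrt{5/\kappa}$.

Apply Lemma 6 to a sequence that is asymptotically flattest for the trace. Let $g^+$ be the sum of the positive terms of $Z_N$, and $-g^-$ the sum of its negative terms. Every limit point of $(c,g^+,g^-)$ satisfies

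$$\|g^+\|_{\rm tr}+\|g^-\|_{\rm tr}\le2\|e_1\|_{\rm tr},\qquad g_1^+\ge1-c,\qquad g_2^-\ge1+c .$$

Since $\|e_1\|_{\rm tr}=\|e_2\|_{\rm tr}$, all other entries of $g^+$ and $g^-$ must vanish. The third input then gives $c=0$, so $g^+=e_1$ and $g^-=e_2$.

By the triangle inequality, the sp cost of $Z_N$ is at least $2\alpha\sqrt{(r^2+2)/\kappa}-o(1)$. Lemma 6 and (6) therefore give

$$\lambda_1-\kappa\ge\Big(\frac{4\alpha^2(r^2+2)}{\kappa}-o(1)\Big)\frac{\ell_N}{N}.$$

By Theorem 1, the least value of $\lambda_1-\kappa$ is at most $(20\alpha^2/\kappa+o(1))\ell_N/N$. ∎
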